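# On Proving Finite Block-Length Quantization Bounds by Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the general bounds of Gong and Wang on the distortion of quantizing an i.i.d. source at finite block length. These are a lower bound, stated in terms of an optimal test channel and its Lagrange multiplier, and two random-coding upper bounds, which require a reconstruction letter of finite mean distortion. The reference-rate upper bound and the convergence of both upper bounds follow from one inequality, proved by applying Jensen's inequality to the exponential function. As in the original work, convergence of the ordered-statistics bound also assumes that a single random codeword has finite mean distortion. The argument needs no typical set, information-density threshold, or auxiliary encoder, and it sharpens the reference-rate bound. The same step with the logarithm gives a compact form of the classical argument for the lower bound.

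**Key Words:** Rate-distortion, finite block-length, quantization, random coding, Jensen's inequality.

## I. Introduction

The distortion-rate function is the limit of the best distortion attainable at a given rate as the block length grows [1], [2]. At a fixed block length one needs explicit bounds. Omura [3] gave an exponential upper bound for bounded distortion measures, and Berger [4] handled unbounded ones by reserving one codeword. Later non-asymptotic bounds treat the excess-distortion probability [5], [6] and the mean distortion [7], [8].

The main result of Gong and Wang [9] is a two-sided estimate of the mean distortion, given in three parts:

- a lower bound that is at least the asymptotic distortion [9, Theorem 3 and Corollary 3];
- an upper bound based on ordered statistics, with its convergence [9, Theorems 13 and 14];
- an upper bound based on a reference rate, with its convergence [9, Theorem 20].

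Most of the work lies in the upper bounds. Their proofs use a symmetrization over codewords, the gap between two order statistics, an auxiliary linear program, and two applications of Hölder's inequality.

In this paper we prove all three parts, under the hypotheses of [9] and without using its intermediate results. The simplification is in the upper bounds. The shortest earlier arguments known to us either split the information density at a threshold [5], [7] or couple the codebook to a test channel through a Poisson process [6]. We replace both devices by one application of Jensen's inequality. For the lower bound we claim no new idea. Its proof condenses the variational argument of Blahut [10] and Csiszár [11], as streamlined by Kostina and Tuncel [12], and it establishes the optimality conditions that it uses. We do not revisit the relaxations of the lower bound or the source-specific computations in [9].

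Section II fixes the notation and states the one tool we need. Sections III and IV prove the lower and upper bounds. Section V evaluates the reference-rate bound for two sources, and Section VI concludes.

## II. Background and Problem Statement

Let the source be i.i.d. with law $p$ on $\mathcal X$, and let $\mathcal Y$ be the reconstruction alphabet. Both alphabets are standard Borel spaces, and $d:\mathcal X\times\mathcal Y\to[0,\infty)$ is measurable. For blocks of length $n$, put $d(\mathbf x,\mathbf y)=\frac1n\sum_i d(x_i,y_i)$. Rates are in nats. We fix $R>0$ and use $Q=\lfloor e^{nR}\rfloor$ codewords.

A test channel $q$ has mean distortion $D(q)$ and mutual information $I(q)$. The distortion-rate function is
$$D(R)=\inf\{D(q):I(q)\le R\}.$$
The mean distortion of a channel $q$ from $\mathcal X^n$ to $\mathcal Y^n$ is written $D^n(q)$.

Suppose that $I(q)<\infty$ and that $q$ has output law $\nu$. The joint law then has a density $\ell$ with respect to $p\times\nu$. In pdf notation,
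$$\ell(x,y)=\frac{q(y|x)}{q(y)}=\frac{q(x|y)}{p(x)}.$$
Under the joint law, $\ln\ell$ is integrable with mean $I(q)$. Such ratios are extended to blocks as products, so $\ell(\mathbf x,\mathbf y)=\prod_i\ell(x_i,y_i)$.

Our tool is the familiar step behind the log-sum inequality.

**Lemma 1.** *Let $Y$ have density $\ell$ with respect to a probability measure $\nu$, and let $g\ge0$ be bounded. If $\varphi$ is convex and nonincreasing, then*
$$\varphi\Big(\int g\,d\nu\Big)\le \mathbb E\,\varphi\Big(\frac{g(Y)}{\ell(Y)}\Big).\tag{1}$$
*For $\varphi=-\ln$ and $g>0$, equality forces $\ell=g/\int g\,d\nu$ almost everywhere.*

*Proof.* We have $\int g\,d\nu\ge\int_{\ell>0}g\,d\nu=\mathbb E[g(Y)/\ell(Y)]$. Apply $\varphi$ and then Jensen's inequality. In the stated case, equality in the first step gives $\nu\{\ell=0\}=0$, and equality in the second makes $g/\ell$ constant. ∎

## III. A Lower Bound on Quantization Distortion

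Let $\hat q$ attain $D^*=D(R)<\infty$, and let $\hat\nu$ be its output law. As in [9, Theorem 3], let $\lambda$ be an optimal dual variable for the rate constraint. This means that $\hat q$ minimizes $D(q)+\lambda I(q)$ over all test channels. We take $\lambda>0$ and treat the trivial case $\lambda=0$ in Remark 1. Define
$$Z(x)=\int e^{-d(x,y)/\lambda}\,\hat\nu(dy),\qquad L(x,y)=\frac{e^{-d(x,y)/\lambda}}{Z(x)},$$
$$c(y)=\mathbb E\,L(X,y),\qquad r(x,y)=\frac{L(x,y)}{c(y)}.$$

Part (a) below shows that $r(x,y)$ is the ratio $\hat q(x|y)/p(x)$ used in [9]. It is defined for every $y$, including those outside the support of $\hat\nu$.

**Theorem 1.** *Under the above assumptions, the following hold.*

*(a) $L$ is a version of the density $\ell$ of $\hat q$. Moreover, $0<c\le1$ everywhere, and $c=1$ holds $\hat\nu$-almost everywhere.*

*(b) Let $\mathbf Y$ be the output of any block channel $q$ with $D^n(q)<\infty$. Then*
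$$D^n(q)-D^*\ge\frac{\lambda}{n}\Big(nI(\hat q)-\mathbb E\ln r(\mathbf X,\mathbf Y)\Big),\tag{2}$$
*with equality if and only if $c(Y_i)=1$ almost surely for every $i$.*

*(c) If $I(\hat q)=R$ and $q$ is a quantizer with $Q\ge2$ codewords, the right side of (2) is strictly positive.*

*Proof.* (a) Write $J(q)=I(q)+D(q)/\lambda$. Fix $y_0\in\mathcal Y$ and $s\ge0$, and set $\mu=(\hat\nu+s\delta_{y_0})/(1+s)$. Let $q_s(\cdot|x)$ have density $e^{-d(x,\cdot)/\lambda}/Z_s(x)$ with respect to $\mu$. Its normalizer is
$$Z_s(x)=Z(x)\,\frac{1+sL(x,y_0)}{1+s}.$$
Then
$$0\le-\mathbb E\ln Z(X)\le J(\hat q)\le J(q_s)\le-\mathbb E\ln Z_s(X).\tag{3}$$
The first inequality holds because $Z\le1$. The second is (1) with $\varphi=-\ln$ and $g=e^{-d(x,\cdot)/\lambda}$, averaged over $x$. The third is the optimality of $\hat q$. The last uses $I(q_s)\le\mathbb E\,\mathrm{KL}(q_s(\cdot|X)\|\mu)$, where the difference is the divergence of the output law from $\mu$.

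At $s=0$, (3) gives $J(\hat q)=-\mathbb E\ln Z(X)<\infty$. The equality case of Lemma 1 then gives $\ell=L$.

For $s>0$, (3) gives
$$\mathbb E\ln\big(1+sL(X,y_0)\big)\le\ln(1+s)\le s.$$
Divide by $s$ and let $s\downarrow0$. Fatou's lemma yields $c(y_0)\le1$. Finally, $c>0$ because $L>0$, and $c=1$ almost everywhere because $\int c\,d\hat\nu=1$.

(b) By definition,
$$d(x,y)/\lambda+\ln r(x,y)=-\ln Z(x)-\ln c(y).$$
Summing over the letters and taking expectations gives
$$\frac n\lambda D^n(q)+\mathbb E\ln r(\mathbf X,\mathbf Y)=nJ(\hat q)+\sum_i\mathbb E\ln\frac1{c(Y_i)}.$$
Since $c\le1$, this proves (2) and its equality condition.

(c) Let the codewords be $\mathbf y_1,\dots,\mathbf y_Q$. Since $r>0$ and $Q\ge2$, we have $r(\mathbf X,\mathbf Y)<\sum_j r(\mathbf X,\mathbf y_j)$. The sum has mean $Q$, so
$$\mathbb E\ln r(\mathbf X,\mathbf Y)\le\ln\mathbb E\,r(\mathbf X,\mathbf Y)<\ln Q\le nR.\qquad∎$$

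*Remark 1.* In [9], identities between pdfs are read at every point. Averaging $\hat q(y|x)=\hat q(y)L(x,y)$ over $x$ then gives $\hat q(y)=\hat q(y)c(y)$. An everywhere positive $\hat q(y|x)$ therefore has $c\equiv1$, which gives the equality clause of [9, Theorem 3].

If $\lambda=0$, then $\hat q$ minimizes $D(q)$ itself. The bound reads $D^n(q)\ge D^*$ and holds letter by letter. Positivity of $\hat q$ then makes every $y$ a minimizer of $d(x,\cdot)$, so equality holds here too.

## IV. Upper Bounds on Quantization Distortion

Throughout this section $Q\ge3$, and some letter $y_b$ satisfies
$$\hat d=\mathbb E\,d(X,y_b)<\infty.$$
Put $\mathbf y_b=(y_b,\dots,y_b)$ and $b(\mathbf x)=d(\mathbf x,\mathbf y_b)$. As in [4], [9], the codebook consists of $\mathbf y_b$ and $Q-1$ independent words with law $\nu^n$. For real $m>0$, define
$$\bar F(\mathbf x,t)=\nu^n\{\mathbf y:d(\mathbf x,\mathbf y)>t\},\qquad h_m(\mathbf x)=\int_0^{b(\mathbf x)}\bar F(\mathbf x,t)^m\,dt.$$

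The nearest codeword has distortion above $t$ exactly when $t<b(\mathbf x)$ and every random word has distortion above $t$. Its mean distortion is therefore $h_{Q-1}(\mathbf x)$. This tail formula is standard [7], [9]. The ensemble distortion and the truncated version studied in [9] are
$$\bar D^n_Q=\mathbb E\,h_{Q-1}(\mathbf X),\qquad \tilde D^n_Q=\mathbb E\big[h_{Q-1}(\mathbf X)\,\mathbf 1\{b(\mathbf X)<\hat d+\delta\}\big],$$
where $\delta>0$. Clearly $\tilde D^n_Q\le\bar D^n_Q$, and some codebook has distortion at most $\bar D^n_Q$.

### A. Existing Upper Bounds

The usual method goes back to Shannon [1] and introduces a threshold $\gamma$ for the likelihood ratio. Its mean-distortion form, given by Polyanskiy and Wu [7], is
$$\bar D^n_Q\le D(q)+\hat d\,e^{-(Q-1)/\gamma}+\mathbb E\big[b(\mathbf X)\mathbf 1\{\ell(\mathbf X,\mathbf Y)>\gamma\}\big].\tag{4}$$

Yassaee, Aref and Gohari [13] avoid thresholds by applying Jensen's inequality to a stochastic encoder. Li and Anantharam use a Poisson construction. For $m$ codewords it gives the failure factors $(1+m/\ell)^{-1}$ and $(1+1/\ell)^{-m}$ [6, Theorem 3 and Lemma 3]. These are the closest antecedents of the next theorem, which obtains the smaller factor $e^{-m/\ell}$ directly.

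### B. A Basic Upper Bound

We write $\mathbb E_{\mathbf x}$ and $\mathbb P_{\mathbf x}$ for conditioning on $\mathbf X=\mathbf x$.

**Theorem 2.** *Let $q$ have output law $\nu$ and $I(q)<\infty$, and let the pairs $(X_i,Y_i)$ be drawn independently from $p$ and $q$. For every $m>0$ and almost every $\mathbf x$,*
$$h_m(\mathbf x)\le\mathbb E_{\mathbf x}\,d(\mathbf x,\mathbf Y)+b(\mathbf x)\,\mathbb E_{\mathbf x}\,e^{-m/\ell(\mathbf x,\mathbf Y)}.\tag{5}$$
*If $\liminf_n\frac1n\ln m_n>I(q)$, then*
$$\limsup_{n\to\infty}\mathbb E\,h_{m_n}(\mathbf X)\le D(q).\tag{6}$$

*Proof.* Apply (1) with $\varphi(u)=e^{-mu}$ and $g=\mathbf 1\{d(\mathbf x,\cdot)\le t\}$. This gives
$$\bar F^m\le e^{-m(1-\bar F)}\le\mathbb E_{\mathbf x}\,e^{-mg/\ell}\le\mathbb P_{\mathbf x}\{d(\mathbf x,\mathbf Y)>t\}+\mathbb E_{\mathbf x}\,e^{-m/\ell}.\tag{7}$$
Integrating over $0\le t\le b(\mathbf x)$ proves (5).

By symmetry among the letters, the last term of (5) has mean
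$$\mathbb E\big[d(X_1,y_b)\,e^{-m/\ell(\mathbf X,\mathbf Y)}\big].$$
The strong law gives $\frac1n\ln\ell(\mathbf X,\mathbf Y)\to I(q)$, so $m_n/\ell(\mathbf X,\mathbf Y)\to\infty$ almost surely. Dominated convergence proves (6). ∎

### C. The Upper Bound Based on Ordered Statistics

For $0<\epsilon<1$, define
$$t_{\mathbf x}=\inf\{t\ge0:\bar F(\mathbf x,t)^{Q-2}\le\epsilon\},\qquad s(\mathbf x)=\min\{b(\mathbf x),t_{\mathbf x}\}.$$
Let $\bar d(\mathbf x)=\int d(\mathbf x,\mathbf y)\,\nu^n(d\mathbf y)$. Its mean $\tilde D_0=\mathbb E\,\bar d(\mathbf X)$ does not depend on $n$.

**Theorem 3.** *For every $\mathbf x$,*
$$h_{Q-1}(\mathbf x)\le(1-\epsilon)s(\mathbf x)+\epsilon\,\bar d(\mathbf x),\tag{8}$$
*and hence $\bar D^n_Q\le\mathbb E\,s(\mathbf X)+\epsilon\tilde D_0$. If $\tilde D_0<\infty$ and $\nu$ is the output law of a channel $q$ with $I(q)\le R$, then*
$$\limsup_{n\to\infty}\mathbb E\,s(\mathbf X)\le D(q).\tag{9}$$

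*Proof.* For $t>t_{\mathbf x}$ we have $\bar F^{Q-1}\le\epsilon\bar F$. For all $t$ we have $\bar F^{Q-1}\le\bar F\le1-\epsilon+\epsilon\bar F$. Integration gives (8).

For $t<t_{\mathbf x}$ we have $\bar F^{Q-2}>\epsilon$, so
$$\epsilon^{1/n}s(\mathbf x)\le h_{(Q-2)/n}(\mathbf x).$$
For $0<\theta<1$, the channel $(1-\theta)q+\theta\nu$ has output law $\nu$. By convexity, its mutual information is at most $(1-\theta)R<R$. Applying (6) to this channel with $m_n=(Q-2)/n$ gives
$$\limsup_n\mathbb E\,s(\mathbf X)\le(1-\theta)D(q)+\theta\tilde D_0.$$
Let $\theta\downarrow0$. ∎

Inequality (8), together with the trivial bound $h_{Q-1}\le b$, contains [9, Theorem 13]. Now let $q$ attain $D(R)$. Given $\zeta>0$, choose $\epsilon$ with $\epsilon\tilde D_0<\zeta$. For all large $n$ and every $R_0<R$, (9) gives
$$\tilde D^n_Q\le\bar D^n_Q\le\mathbb E\,s(\mathbf X)+\epsilon\tilde D_0<D(R)+\zeta\le D(R_0)+\zeta.$$
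This proves [9, Theorem 14].

### D. The Upper Bound Based on a Reference Rate

Let $q_0$ attain $D(R_0)$ for some $R_0<R$. Let $\nu$ be its output law and $\ell$ its density. For $\rho>0$ and $0<\beta<1$, define the possibly infinite quantities
$$A(\rho)=\mathbb E\,\ell(X,Y)^\rho,\qquad K(\beta)=\mathbb E\Big[\Big(\int\ell(X,y)^{1/\beta}\,\nu(dy)\Big)^{\beta}\Big].$$
In pdf notation, $K(\beta)=\int\big(\int q_0(y)\,q_0(x|y)^{1/\beta}dy\big)^\beta dx$, which is the integral appearing in [3], [9].

**Theorem 4.** *For this ensemble, $\limsup_n\bar D^n_Q\le D(R_0)$. For every $\rho>0$,*
$$\tilde D^n_Q-D(R_0)\le(\hat d+\delta)\Big(\frac{\rho}{e(Q-1)}\Big)^{\rho}A(\rho)^n.\tag{10}$$
*In particular, if $0<\beta<1$, $0<\eta<e$ and $e^{nR}\ge2e/\eta$, then*
$$\tilde D^n_Q-D(R_0)\le(\hat d+\delta)\Big(\frac{1-\beta}{e-\eta}\Big)^{1-\beta}\Big(e^{-(1-\beta)R}K(\beta)\Big)^n.\tag{11}$$

*Proof.* The first claim is (6) with $m_n=Q-1$.

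The function $u^\rho e^{-u}$ is largest at $u=\rho$. Therefore
$$e^{-m/\ell}\le\Big(\frac{\rho\,\ell}{em}\Big)^\rho.\tag{12}$$
Insert this in (5) with $m=Q-1$, and average over the set $\{b<\hat d+\delta\}$. Since $\mathbb E\,\ell(\mathbf X,\mathbf Y)^\rho=A(\rho)^n$, we obtain (10).

For (11), take $\rho=1-\beta$, so that $1+\rho/\beta=1/\beta$. By concavity of $u^\beta$,
$$\mathbb E[\ell^\rho\mid X]\le\big(\mathbb E[\ell^{\rho/\beta}\mid X]\big)^\beta=\Big(\int\ell(X,y)^{1/\beta}\,\nu(dy)\Big)^\beta.$$
Thus $A(\rho)\le K(\beta)$. Also $e(Q-1)\ge e(e^{nR}-2)\ge(e-\eta)e^{nR}$. ∎

Inequality (11) is the bound of [9, Theorem 20], improved by the factor $(1-\beta)^{1-\beta}<1$. The convergence asserted there follows from our first claim, which does not require $K(\beta)$ to be finite.

*Remark 2.* The linear-programming bound that serves as an intermediate step in [9, Theorems 15–19] is not needed above, but it is easily recovered. Fix $\mathbf x$ and set
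$$k(\mathbf y)=\int_0^{b(\mathbf x)}\mathbf 1\{d(\mathbf x,\mathbf y)\le t\}\,\bar F(\mathbf x,t)^{Q-1}\,dt.$$
Then $0\le k\le b(\mathbf x)$ and $h_{Q-1}(\mathbf x)\le d(\mathbf x,\mathbf y)+k(\mathbf y)$. Since $u(1-u)^{Q-2}\le1/(e(Q-2))$ on $[0,1]$,
$$\int k\,d\nu^n=\int_0^{b(\mathbf x)}(1-\bar F)\bar F^{Q-1}\,dt\le\frac{\bar d(\mathbf x)}{(e-\eta)Q}\qquad\text{for }Q\ge2e/\eta.$$
For $b(\mathbf x)<\hat d+\delta$, these bounds make $k$ feasible for the program of [9], which maximizes $\mathbb E_{\mathbf x}k(\mathbf Y)$. Its value therefore bounds $h_{Q-1}(\mathbf x)-\mathbb E_{\mathbf x}d(\mathbf x,\mathbf Y)$.

### E. Summary

In Theorems 2–4, the whole comparison between the random codebook and the test channel is the single line (7). It holds for real $m$, which lets it control the quantile $t_{\mathbf x}$ as well as the mean distortion. Theorem 2 also implies the standard bound (4), because
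$$e^{-m/\ell}\le e^{-m/\gamma}+\mathbf 1\{\ell>\gamma\}.$$
Convergence for unbounded distortion needs no truncation or uniform integrability argument, since symmetry replaces $b(\mathbf X)$ by the fixed integrable variable $d(X_1,y_b)$.

## V. Binary Symmetric and Gaussian Sources

In the setting of Theorem 4, combining (5), (12) and the same symmetry bounds the untruncated distortion:
$$\bar D^n_Q\le D(R_0)+\Big(\frac{\rho}{e(Q-1)}\Big)^\rho\,\mathbb E\big[d(X,y_b)\,\ell(X,Y)^\rho\big]\,A(\rho)^{n-1}.\tag{13}$$
We evaluate it with $y_b=0$.

### A. Binary Symmetric Source

Use Hamming distortion, and let $q_0$ have crossover probability $D_0\in(0,\frac12)$ with $R_0=\ln2-H(D_0)<R$. The ratio $\ell$ is independent of $X$. It equals $2D_0$ with probability $D_0$ and $2(1-D_0)$ otherwise. Hence, for every $\rho>0$,
$$\bar D^n_Q\le D_0+\frac12\Big(\frac{\rho\,2^n}{e(Q-1)}\Big)^\rho\Big(D_0^{1+\rho}+(1-D_0)^{1+\rho}\Big)^n.$$

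### B. Gaussian Source

Let $X\sim\mathcal N(0,\sigma^2)$ with squared-error distortion. For $0<R_0<R$, put $D_0=\sigma^2e^{-2R_0}$ and $a=1-e^{-2R_0}$. Under $q_0$, the variables $U=X/\sigma$ and $V=(X-Y)/\sqrt{D_0}$ are jointly normal with unit variances and correlation $e^{-R_0}$. Moreover, $\ln\ell=R_0+(U^2-V^2)/2$. For $0<\rho<a^{-1/2}$, Gaussian integration gives
$$A(\rho)=\frac{e^{\rho R_0}}{\sqrt{1-a\rho^2}},\qquad \mathbb E[X^2\ell^\rho]=\sigma^2\,\frac{1+a\rho}{1-a\rho^2}\,A(\rho).$$
Thus (13) has the closed form
$$\bar D^n_Q\le D_0+\frac{\sigma^2(1+a\rho)}{(1-a\rho^2)^{n/2+1}}\Big(\frac{\rho\,e^{nR_0}}{e(Q-1)}\Big)^\rho.$$

## VI. Conclusions

Under the hypotheses of [9], its general lower bound and its two upper bounds follow from a change of measure and Jensen's inequality. With the logarithm, this step gives the classical optimality condition and hence the lower bound. With the exponential, it gives (5), which yields a sharper reference-rate bound and the convergence of both upper bounds.
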